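# Risk Consistent Learning from Label Proportions under Unknown Selection on Features and Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

This study considers multiclass learning from label proportions when bags are filtered before the learner sees them. A random bag is kept with probability $a(X)b(S)$, where $a$ is an unknown function of its instances and $b$ is an unknown function of its label counts. Even mild filtering gives a leading moment-based risk estimator a bias that persists for any number and any large size of bags. We show that the label weights of the risk-consistent estimator of Kobayashi et al. (2022), which their bound takes as known, can be learned under such selection. Our results assume a correctly specified finite model $\mathcal G$ of the instance-level odds ratios and a lower bound on the label noise.

For a fixed number of classes, bounded model odds ratios and filters bounded away from zero, a loss that exchanges the counts of two bags gives weights with bias $O(\sqrt{\log|\mathcal G|/n})$ from $n$ pairs of bags. This holds for every bounded loss, uniformly in the bag size $K$, and the filters are neither modeled nor estimated. Arbitrary filters that keep a constant fraction of the bags add only $O(K^{-1/2})$. If $\mathcal G$ also models the dependence on the counts, then for filters bounded away from zero the rate is free of the number of classes as well, and it extends to bags grouped by features or by labels. Lower bounds show that the rate in $n$ and $|\mathcal G|$ is optimal, and that neither the product form of the selection nor the odds ratio model can be dropped.

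## 1. Introduction

Weakly supervised learning replaces individual labels by cheaper or less sensitive information. Its guarantees depend on assumptions about how that information was produced, and these assumptions are hard to check without labels.

In this study, we consider learning from label proportions (LLP), where instances arrive in bags and only the class counts of each bag are revealed. The theory of LLP has developed under three descriptions of the bags:

- The examples in a bag are independent and identically distributed (i.i.d.) (Busa-Fekete et al., 2023; 2025; Li et al., 2024; Applebaum et al., 2025).
- The labels come first, and instances are drawn from their classes (Scott & Zhang, 2020; Zhang et al., 2022).
- The instances come first, and labels are drawn independently given them (Kobayashi et al., 2022; Ma et al., 2026).

A dataset can depend on features and labels at once. An advertiser may choose a batch of users by their features, while the platform releases its conversion count only above a privacy threshold. A curator may screen images by appearance and then rebalance them by class proportions. Such data generally satisfy none of the three descriptions.

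We start from the risk-consistent (RC) estimator of Kobayashi et al. (2022), which weights each labeling of a bag by its posterior probability given the instances and the counts. Because these weights condition on both, they are unchanged by selection on either. The difficulty is to learn them. The counts of a large bag carry information through small fluctuations, and selection distorts those fluctuations at leading order.

We show that separate selection on features and counts cannot imitate a change in the instance-level odds ratios. A quantitative form of this statement holds uniformly in the bag size. Assuming a correctly specified odds ratio model and a lower bound on the label noise, our contributions are the following.

- For a fixed number of classes, we learn the RC weights under unknown filters bounded away from zero, at the rate $\sqrt{\log|\mathcal G|/n}$ for every bag size. For large bags, the count filter may also delete an arbitrary set of counts, provided that a constant fraction of the bags survives (Theorem 3.4).
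- We prove an inequality that separates selection from odds ratios, with constants independent of the bag size and the number of classes (Theorem 3.3). When the dependence on the counts is also modeled, it gives the same independence for learning, including from grouped bags (Theorem 3.5).
- We show that existing estimators are biased in this setting, and we prove three lower bounds (Section 4).

## 2. Formulations and Related Studies

This section fixes the notation and reviews the work on which we build.

### 2.1. Ordinary Multiclass Classification

Let $\mathcal X$ be the instance space and $\mathcal Y=\{1,\dots,C\}$. For a law $P$ on $\mathcal X\times\mathcal Y$, the marginals are $P_X$ and $P_Y$, and $P_0=P_X\otimes P_Y$. Classifiers $f\in\mathcal F$ are evaluated by a loss $l(f(x),y)\in[0,1]$. All functions are assumed measurable.

A *score* is a function $r:\mathcal X\times\mathcal Y\to(0,\infty)$, such as a softmax output. Two scores are *equivalent* if their ratio has the form $\alpha(x)\lambda(y)$, that is, if they have the same odds ratios.

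For finite measures, the Hellinger distance is defined by $h(\mu,\mu')^2=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.

### 2.2. Learning under Selection

The invariance of odds ratios under selection is classical for individually observed data (Prentice & Pyke, 1979; Chen, 2007; Osius, 2009). Kalbfleisch (1978) and Liang & Qin (2000) remove nuisance factors by conditioning on unordered outcomes. Our loss in Section 3.3 is their pairwise likelihood applied to bags. The new issue is how much the odds ratios between bags reveal about those between instances as $K$ grows.

We also use the uniqueness of matrix scaling (Sinkhorn, 1967). Quantitative stability results for scaling include Eckstein & Nutz (2022) and, in Hellinger distance for bounded costs, Duan et al. (2026). The cost that arises for bags has a range that grows with $K$, so we prove a version that depends only on maximal correlation. Our treatment of vanishing filters by anti-concentration follows an idea from truncated statistics (Daskalakis et al., 2018).

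### 2.3. Label Proportions Learning

A bag consists of instances $X=(X_1,\dots,X_K)$ and hidden labels $Y=(Y_1,\dots,Y_K)$. The learner observes $X$ and the count vector $S=S(Y)\in\mathcal S^K$. Bags are independent with law $\mathbb P$. Following Kobayashi et al. (2022), the target is the risk of a random member of a bag:
$$R(f)=\mathbb E_{\mathbb P}\Big[\frac1K\sum_{i=1}^K l(f(X_i),Y_i)\Big].$$
We write $P^{(K)}$ for the law of $(X,S)$ when the $K$ examples are i.i.d. from $P$.

For i.i.d. bags, Applebaum et al. (2025) obtain risk estimates for general losses with variance independent of $K$. Bi et al. (2026) obtain rates uniform in $K$ for the related broken sample problem. Both analyses use the independence within a bag.

For conditionally independent labels, Kobayashi et al. (2022) bound the estimation error given the true weights. Ma et al. (2026) bound a bag-level moment risk and leave classifier-level consistency open. Franco et al. (2023) show experimentally that the best method changes with the bag generation process. We know of no earlier guarantee for whole bags selected on both their features and their counts.

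## 3. Learning from Selected Label Proportions

We first express the risk through the RC weights and show that selection cannot conceal an error in these weights. We then give two methods that learn them. The longer proofs are in the appendices.

### 3.1. Risk Estimation

In the **filter model**, $K$ examples are drawn i.i.d. from a law $P$ with positive class posteriors. The bag is then kept with probability
$$a(X)\,b(S),\qquad a:\mathcal X^K\to[0,1],\quad b:\mathcal S^K\to[0,1].$$
The law of a kept bag is $\mathbb P$. The learner knows none of $P,a,b$ and does not see rejected bags. After filtering, the instances are dependent, and so are the labels given the instances.

The filter model is a case of the more general assumption
$$\mathbb P(Y\mid X)\ \propto\ \beta(S(Y))\prod_{i=1}^K r(X_i,Y_i), \tag{1}$$
with $r(x,y)=P(y\mid x)$ and $\beta=b$. Conditional independence of the labels corresponds to $\beta\equiv1$.

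For a score $r$ and a function $\ell:\mathcal X\times\mathcal Y\to[0,1]$, define
$$Z_r(X,S)=\sum_{Y:S(Y)=S}\ \prod_i r(X_i,Y_i),$$
$$A_r\ell(X,S)=\sum_{Y:S(Y)=S}\frac{\prod_i r(X_i,Y_i)}{Z_r(X,S)}\cdot\frac1K\sum_i\ell(X_i,Y_i).$$
For $\ell_f(x,y)=l(f(x),y)$, this is the RC loss of Kobayashi et al. (2022), up to a constant factor. Equivalent scores give the same $A_r$.

**Proposition 3.1.** *Under (1), $R(f)=\mathbb E_{\mathbb P}[A_r\ell_f]$ for every $f$.*

*Proof.* The factor $\beta(S)$ cancels on conditioning on $(X,S)$. Hence $A_r\ell_f$ is the conditional expectation of the average loss. ∎

### 3.2. Risk Analysis

We measure the error of a score $r'$ simultaneously for all losses and classifiers:
$$\mathcal E(r')=\sup_{\ell:\mathcal X\times\mathcal Y\to[0,1]}\mathbb E_{\mathbb P}\,|A_{r'}\ell-A_r\ell|.$$
Let $\mathfrak R_m$ be the largest empirical Rademacher complexity of $\{\ell_f:f\in\mathcal F\}$ on $m$ labeled examples.

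**Proposition 3.2.** *Assume (1), and let $\hat f$ minimize the average of $A_{r'}\ell_f$ over $m$ bags independent of $r'$. With probability at least $1-\delta$,*
$$R(\hat f)-\inf_{f\in\mathcal F}R(f)\le 2\mathcal E(r')+4\mathfrak R_m+\sqrt{2\log(2/\delta)/m}.$$

It therefore suffices to make $\mathcal E$ small. Given $P$ and $r'$, there is a law $Q$ with the same two marginals as $P$ whose posterior is equivalent to $r'$ (Lemma A.1). We call $Q$ the *matched law*. It is used only in the analysis.

The next theorem shows that if any reweighting by features and counts makes bags from $Q$ resemble bags from $P$, then $r'$ is nearly correct.

**Theorem 3.3.** *Suppose that $r(x,y)=P(y\mid x)\ge\tau P_Y(y)>0$ for all $x,y$. Let $r'$ be any score, with matched law $Q$. For any positive functions $u(X)$ and $v(S)$, put $\eta=h(P^{(K)},\,uv\,Q^{(K)})$. Then, for all $K$ and $C$,*
$$h(P,Q)\le\frac{136\,\eta}{\tau},\qquad \sup_{\ell}\mathbb E_{P^{(K)}}|A_{r'}\ell-A_r\ell|\le\frac{450\,\eta}{\tau}.$$

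The hypothesis holds, for example, if a fraction $\tau$ of the labels is redrawn from the class prior. No bounds on $r'$, $u$ or $v$ are required.

### 3.3. Learning Method

Take two bags $(X,S)$ and $(X',S')$ from the filter model, and forget which count vector belongs to which bag. The odds of the observed assignment against the exchanged one are
$$J_r=\frac{Z_r(X,S)\,Z_r(X',S')}{Z_r(X,S')\,Z_r(X',S)},$$
because both filters cancel. Given a class $\mathcal G$ of scores, we proceed in two steps.

1. Split $2n$ bags into pairs. Choose $\hat r\in\mathcal G$ to minimize the sum of $\log(1+1/J_{r'})$ over the pairs.
2. Minimize the RC loss $A_{\hat r}\ell_f$ on fresh bags.

Throughout, let
$$\kappa_n=\sqrt{\frac{2+\log(|\mathcal G|/\delta)}{n}}.$$

**Theorem 3.4.** *For every $C\ge2$ and $\tau,\gamma\in(0,1]$, there are constants $c_0$ and $K_0$, depending only on $(C,\tau,\gamma)$, with the following property. Consider the filter model with $P(y\mid x)\ge\tau$ for all $x,y$ and with overall acceptance probability at least $\gamma$. Let $\mathcal G$ be a finite class of scores with values in $[\tau,1]$, one of which is equivalent to $P(y\mid x)$. For all $K$ and $n$, with probability at least $1-\delta$,*
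$$\mathcal E(\hat r)\le c_0\big(\kappa_n+K^{-1/2}\big).$$
*If, in addition, $a\ge\gamma$ everywhere, and either $b\ge\gamma$ everywhere or $K\ge K_0$, then*
$$\mathcal E(\hat r)\le c_0\,\kappa_n .$$

The bounds contain no complexity term for $a$ or $b$. The second bound covers the suppression of unknown sets of counts in large bags.

The first bound also controls the risk before selection. Indeed, $\mathbb P\le P^{\otimes K}/\gamma$, and the average loss has variance at most $1/(4K)$ under $P^{\otimes K}$. Thus $|R(f)-\mathbb E_P\ell_f|\le 1/(2\sqrt{\gamma K})$.

### 3.4. Method for Many Classes and Grouped Bags

The constant in Theorem 3.4 depends on $C$. This dependence disappears if the factor $\beta$ in (1) is modeled too. Let $\mathcal G$ now be a finite class of pairs $(r',\beta')$ of positive functions. Choose $(\hat r,\hat\beta)$ to maximize, over $n$ bags, the conditional likelihood
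$$g_{r',\beta'}(S\mid X)=\frac{\beta'(S)Z_{r'}(X,S)}{\sum_{s\in\mathcal S^K}\beta'(s)Z_{r'}(X,s)}.$$

**Theorem 3.5.** *Assume (1) with $(r,\beta)\in\mathcal G$. Suppose that*
$$\gamma\,\mathbb M\le\mathbb P\le\mathbb M/\gamma\quad\text{for some mixture}\quad\mathbb M=\int P_\omega^{\otimes K}\,dM(\omega),$$
*where each $P_\omega(y\mid x)$ is equivalent to $r$ and satisfies $P_\omega(y\mid x)\ge\tau P_\omega(y)$. For all $K$, $C$ and $n$, with probability at least $1-\delta$,*
$$\mathcal E(\hat r)\le\frac{640}{\tau\gamma^{3/2}}\,\kappa_n .$$

The group $\omega$ is unobserved and may be different for every bag. Subject to the noise condition, the theorem covers both of the following processes, each followed by filters with values in $[\sqrt\gamma,1]$.

- *Grouping by features.* Each group has its own instance law, and the class posterior is shared. Here $\beta=b$. The instance laws need not overlap.
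- *Grouping by labels.* Each group has its own positive class prior, and the positive class-conditional densities $r(\cdot,y)$ are shared. Here $\beta(S)=b(S)\int\prod_yP_\omega(y)^{S_y}\,dM(\omega)$.

**Parametric models.** In both theorems, it suffices that $\mathcal G$ approximates $\log r$ uniformly within $1/(nK)$ and, where relevant, $\log\beta$ within $1/n$. The proofs cover this case. If these logarithms are Lipschitz in $D$ bounded parameters, a grid gives $\log|\mathcal G|=O(D\log(nK))$.

**Computation.** All values $Z_r(X,\cdot)$ are coefficients of $\prod_i\sum_y r(X_i,y)z_y$. They can be computed in $O(KC|\mathcal S^K|)$ operations, which is polynomial in $K$ for fixed $C$. Our guarantees concern global empirical optimizers.

## 4. Examples and Lower Bounds

This section shows that selection affects existing methods and examines our assumptions. Let $P_\rho$ be the law on $\{\pm1\}^2$ with uniform $x$ and $P_\rho(y\mid x)=(1+\rho xy)/2$. In the two examples, $0<\rho<1$.

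**Moment methods are biased.** Put $U=K^{-1/2}\sum_iX_i$ and $T=K^{-1/2}\sum_iY_i$. Let $a\equiv1$, and let $b$ equal $1$ if $|T|\le1$ and $1/2$ otherwise. This filter is symmetric and preserves the law of $X$ given $Y$. A member of a kept bag therefore still has law $P_\rho$.

Let $v=\mathbb E_{\mathbb P}T^2$. By the central limit theorem and uniform integrability, $v$ tends to about $0.71$ as $K\to\infty$. Moreover, $\mathbb E[U\mid Y]=\rho T$ and $\operatorname{Var}(U\mid Y)=1-\rho^2$.

For the zero-one risk of $f(x)=x$, the estimator of Applebaum et al. (2025) with exact centering is $(1-UT)/2$. Its mean is $(1-\rho v)/2$, whereas the risk is $(1-\rho)/2$. Similarly, proportion matching with the square loss has population solution $\rho v/(1-\rho^2+\rho^2v)$ instead of $\rho$.

**The posterior of the observed population gives the wrong RC weights.** Let $K=2$. Let $a=s$ when the instances differ and $b=t$ when the labels differ, with $s,t\in(0,1)$, and let both equal $1$ otherwise. Enumerating the cases shows that a member of a kept bag has law $P_{\bar\rho}$, where
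$$\bar\rho=\frac{(1+st)\rho}{1+st-(1-s)(1-t)(1-\rho^2)/2}>\rho .$$
The average of $X_iY_i$ is determined by $(X,S)$ unless both the instances and the labels differ. In that case its conditional mean is $2\rho/(1+\rho^2)$, while weights computed from $P_{\bar\rho}$ give the larger value $2\bar\rho/(1+\bar\rho^2)$. The weights must therefore use the odds ratios from before selection.

If $s=t=0$, the data do not depend on $\rho$, although at least a quarter of the bags survive. Hence the second bound of Theorem 3.4 needs some condition beyond the acceptance probability.

**Theorem 4.1.** *The following statements hold for $C=2$, the zero-one loss, and posteriors bounded below by $1/4$.*

1. *(Rate.) For all $K$ and $n\ge m\ge1$, there is a correctly specified class of $2^m$ scores on which every learner using $n$ unfiltered bags has worst-case expected excess risk at least $\frac1{16}\sqrt{m/n}$.*
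2. *(Product form.) Let $K\ge25$, and allow the acceptance probability to depend jointly on $(X,S)$. There are two problems, each keeping at least $48\%$ of the bags, such that for every $n$, every learner has expected excess risk at least $1/8$ on one of them.*
3. *(Odds ratio model.) Let $K=2$, $a\ge1/9$ and $b\equiv1$, with no model for the posterior. There is a fixed classifier such that, for every $n$, every estimator of its risk has worst-case expected absolute error at least $1/32$.*

The third statement contrasts with i.i.d. bags, where the risk can be estimated without a model.

## 5. Conclusion

We have shown that the RC weights can be learned from bags selected separately on their features and their counts, at the optimal rate in $n$ and $|\mathcal G|$ and uniformly in the bag size. The guarantees require a correct odds ratio model, some label noise, and the stated limits on the strength of selection. Three questions remain open: whether the noise condition can be removed, whether the term $K^{-1/2}$ for arbitrary filters is sharp, and whether a cheaper approximation of $Z_r$ preserves the guarantees.

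## A. Proofs of Proposition 3.2 and Theorem 3.3

**Proof of Proposition 3.2.** For each bag, $A_{r'}\ell_f$ is the expectation of $\ell_f$ at one random labeled example whose law does not depend on $f$. By Jensen's inequality, the class $\{A_{r'}\ell_f\}$ has Rademacher complexity at most $\mathfrak R_m$.

The standard bound for $[0,1]$-valued classes (Mohri et al., 2018, Theorem 3.3), applied in both directions, gives uniform deviation at most $2\mathfrak R_m+\sqrt{\log(2/\delta)/(2m)}$ with probability at least $1-\delta$. The bias is at most $\mathcal E(r')$ by Proposition 3.1. The excess risk is at most twice the sum of these two quantities. ∎

Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The Cauchy–Schwarz and triangle inequalities give
$$\Big|\int F\,d(\mu-\mu')\Big|\le h(\mu,\mu')\big(\|F\|_\mu+\|F\|_{\mu'}\big),\qquad \big|\|F\|_\mu-\|F\|_{\mu'}\big|\le\|F\|_\infty\, h(\mu,\mu'). \tag{2}$$
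For probability measures, we also use $\|\mu-\mu'\|_1\le2h(\mu,\mu')$ and $h(P^{\otimes K},Q^{\otimes K})\le\min\{\sqrt K\,h(P,Q),\sqrt2\}$.

**Lemma A.1.** *If $P_Y$ is positive, every score $r'$ has a matched law $Q$. If $r'$ takes values in $[\tau,1]$, then $Q(y\mid x)\ge\tau^2P_Y(y)$.*

*Proof.* Let $\bar r$ be $r'$ normalized to sum to one over $y$. The function
$$\Phi(t)=\mathbb E_{P_X}\log\sum_ye^{t_y}\bar r(x,y)-\sum_yt_yP_Y(y)$$
is finite, smooth, convex, and invariant under adding a constant to $t$. For nonconstant $t$, dominated convergence gives $\Phi(st)/s\to\max_yt_y-\sum_yt_yP_Y(y)>0$ as $s\to\infty$. Hence $\Phi$ has a minimizer. At this minimizer, $Q_X=P_X$ and $Q(y\mid x)\propto e^{t_y}r'(x,y)$ define a law with $Q_Y=P_Y$.

For the second claim, the density $q=dQ/dP_0$ satisfies $q(x,y)q(x',y')\ge\tau^2q(x,y')q(x',y)$. Integrating $(x',y')$ against $P_0$ gives $q(x,y)\ge\tau^2$. ∎

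The *maximal correlation* of a law on a product space is the supremum of the correlations between a function of the first coordinate and a function of the second.

**Lemma A.2.** *Let $\mu,\mu'$ be probability measures on a product space with the same two marginals. Suppose that $\mu$ has maximal correlation at most $1-\tau$. Let $\mu''=uv\,\mu'$, where $u$ and $v$ are positive functions of the first and second coordinates. Then*
$$h(\mu,\mu')\le17\,\tau^{-1/2}\,h(\mu,\mu'').$$

*Proof.* Put $\eta=h(\mu,\mu'')$. We may assume that $\eta<\infty$, so that $\mu''$ is finite. Define
$$\varphi=\frac{u-1}{u+1},\qquad\psi=\frac{v-1}{v+1},\qquad\text{so that}\qquad\frac{uv-1}{uv+1}=\frac{\varphi+\psi}{1+\varphi\psi}. \tag{3}$$
Replacing $(u,v)$ by $(cu,v/c)$ preserves $\mu''$. As $c$ goes from $0$ to $\infty$, the quantity $\mathbb E_\mu\varphi-\mathbb E_\mu\psi$ moves continuously from $-2$ to $2$. We may thus assume that $\mathbb E_\mu\varphi=\mathbb E_\mu\psi$.

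Let $s=\|\varphi+\psi\|_{\mu''}$. By (2), $\|\varphi+\psi\|_\mu\le s+2\eta$. Using (3), the equality of the marginals, and (2) in turn, we obtain
$$\frac{s^2}{2}\le\int\frac{(\varphi+\psi)^2}{1+\varphi\psi}\,d(\mu'+\mu'')=\int(\varphi+\psi)\,d(\mu''-\mu')=\int(\varphi+\psi)\,d(\mu''-\mu)\le\eta(2s+2\eta).$$
Hence $s\le5\eta$ and $\|\varphi+\psi\|_\mu\le7\eta$.

Put $N^2=\|\varphi\|_\mu^2+\|\psi\|_\mu^2$. Since the two means agree,
$$\mathbb E_\mu\varphi\psi\ge\operatorname{Cov}_\mu(\varphi,\psi)\ge-(1-\tau)N^2/2.$$
Therefore $\tau N^2\le\|\varphi+\psi\|_\mu^2\le49\eta^2$.

Finally, $(\sqrt t-1)^2\le(t-1)^2/(t+1)$ for $t\ge0$. Also, the last fraction in (3) has absolute value at most $|\varphi|+|\psi|$, by the subadditivity of $|\tanh|$. Applying (2) once more,
$$h(\mu',\mu'')^2\le2\int(\varphi^2+\psi^2)\,d(\mu'+\mu'')\le2N^2+2(N+\sqrt2\eta)^2\le256\,\eta^2/\tau .$$
The triangle inequality completes the proof. ∎

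The next lemma uses a cross statistic of the kind employed by Applebaum et al. (2025) and Bi et al. (2026).

**Lemma A.3.** *If $P$ and $Q$ have the same marginals and $P\ge\tau P_0$, then $h(P,Q)\le8\tau^{-1/2}h(P^{(K)},Q^{(K)})$.*

*Proof.* Let $p,q$ be the densities with respect to $P_0$. Set
$$\psi=\frac{q-p}{q+p},\qquad\Gamma^2=\int\frac{(q-p)^2}{q+p}\,dP_0\ge h(P,Q)^2 .$$
Then $\|\psi\|_P,\|\psi\|_Q\le\Gamma$ and $\|\psi\|_{P_0}\le\Gamma/\sqrt\tau$.

Decompose $\psi=\psi_0+\psi_1(x)+\psi_2(y)+\varphi(x,y)$ orthogonally in $L^2(P_0)$, where $\psi_0$ is constant and the other terms have mean zero in each variable. Under either $P$ or $Q$, the additive part has squared norm at most $\psi_0^2+2\|\psi_1\|^2+2\|\psi_2\|^2\le2\Gamma^2/\tau$. Thus $\|\varphi\|_P,\|\varphi\|_Q\le(1+\sqrt2)\Gamma/\sqrt\tau$.

The statistic $W=K^{-1}\sum_{i,j}\varphi(X_i,Y_j)$ is a function of $(X,S)$. Under either product law, its diagonal part has norm at most $(1+\sqrt2)\Gamma/\sqrt\tau$.

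For $i<j$, the term $\varphi(X_i,Y_j)+\varphi(X_j,Y_i)$ has conditional mean zero given either example. These terms are therefore orthogonal, and each has norm at most $2\Gamma/\sqrt\tau$. The off-diagonal part of $W$ thus has mean zero and norm at most $\sqrt2\,\Gamma/\sqrt\tau$.

Consequently $\|W\|\le4\Gamma/\sqrt\tau$ under both laws. Since the marginals agree, (2) gives
$$\Gamma^2=\int\varphi\,d(Q-P)=\int W\,d(Q^{(K)}-P^{(K)})\le8\Gamma\tau^{-1/2}\,h(P^{(K)},Q^{(K)}).\qquad∎$$

**Lemma A.4.** *If the posteriors of $P$ and $Q$ are equivalent to $r$ and $r'$, then for every $\ell$ with values in $[0,1]$,*
$$\mathbb E_{P^{(K)}}|A_r\ell-A_{r'}\ell|\le3h(P,Q)+\|P^{(K)}-Q^{(K)}\|_1 .$$

*Proof.* Let $m=\mathbb E_P\ell$, $F=K^{-1}\sum_i\ell(X_i,Y_i)-m$, and $\sigma=\operatorname{sign}(A_r\ell-A_{r'}\ell)$. The conditional mean of $F$ given $(X,S)$ is $A_r\ell-m$ under $P^{\otimes K}$ and $A_{r'}\ell-m$ under $Q^{\otimes K}$. The left side therefore equals
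$$\int\sigma F\,d(P^{\otimes K}-Q^{\otimes K})+\int\sigma\,(A_{r'}\ell-m)\,d(Q^{(K)}-P^{(K)}).$$
The second integral is at most $\|P^{(K)}-Q^{(K)}\|_1$.

Under both laws, $F$ has standard deviation at most $1/(2\sqrt K)$. Applying (2) to $\ell-1/2$ gives $|\mathbb E_Q\ell-m|\le h(P,Q)$. By (2), the first integral is at most
$$h(P^{\otimes K},Q^{\otimes K})\big(K^{-1/2}+h(P,Q)\big)\le(1+\sqrt2)\,h(P,Q).\qquad∎$$

**Proof of Theorem 3.3.** The measure $P-\tau P_0$ is $1-\tau$ times a coupling of $P_X$ and $P_Y$. Thus $P$ has maximal correlation at most $1-\tau$. The maximal correlation between the two vectors formed by $K$ i.i.d. pairs equals that of one pair (Witsenhausen, 1975). Since $S$ is a function of $Y$, the same upper bound holds for $P^{(K)}$.

Because $Q$ is matched, $P^{(K)}$ and $Q^{(K)}$ have the same law of $X$ and the same multinomial law of $S$. Lemma A.2 gives $h(P^{(K)},Q^{(K)})\le17\eta/\sqrt\tau$. Lemma A.3 then gives $h(P,Q)\le136\eta/\tau$. Lemma A.4 bounds the weight error by $408\eta/\tau+34\eta/\sqrt\tau\le450\eta/\tau$. ∎

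## B. Proof of Theorem 3.4

We begin with a standard likelihood argument (cf. Wong & Shen, 1995).

**Lemma B.1.** *Let $\Lambda_g$, $g\in\mathcal G$, be positive functions of one observation, each with mean one. With probability at least $1-\delta$, every $g$ for which the product of $\Lambda_g$ over $n$ i.i.d. observations is at least $e^{-4}$ satisfies $\mathbb E(1-\sqrt{\Lambda_g})^2\le2\kappa_n^2$.*

*Proof.* Put $H^2=\mathbb E(1-\sqrt{\Lambda_g})^2$. The square root of the product has mean $(1-H^2/2)^n$. By Markov's inequality, it is at least $e^{-2}$ with probability at most $e^{2-nH^2/2}$. This is at most $\delta/|\mathcal G|$ when $H^2>2\kappa_n^2$. Take a union bound. ∎

Fix $r'\in\mathcal G$ with matched law $Q$. By Lemma A.1, all posterior probabilities of $P$ and $Q$ are at least $\tau^3$. Let $d=C-1$, and let $p(x),q(x)\in\mathbb R^d$ list the first $d$ posterior probabilities. These two functions have the same mean $\bar p$. We also use $p$ and $q$ to denote the corresponding scores. Put
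$$\Delta=q-p,\qquad\varepsilon=\|\Delta\|.$$
Unmarked norms in this appendix are in $L^2(P_X)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$, and the positive constants $c,c'$, depend only on $(C,\tau,\gamma)$.

**Lemma B.2.** $h(P,Q)+\|P^{(K)}-Q^{(K)}\|_1\lesssim\varepsilon$.

*Proof.* The bound on $h$ follows from $P(y\mid x)\ge\tau$. For the other term, we use the orthogonal expansion known from the broken sample problem (Bai & Hsing, 2005; Jiao et al., 2025).

Let $\varphi_P=dP/dP_0-1$. The density of $P^{(K)}$ with respect to $P_0^{(K)}$ is
$$L_P=\frac1{K!}\sum_\sigma\prod_i\big(1+\varphi_P(X_i,Y_{\sigma(i)})\big)=\sum_{j=0}^K\binom Kj^{-1}\sum_{|I|=|I'|=j}\operatorname{Sym}\varphi_P^{\otimes j}(X_I,Y_{I'}).$$
Here $\sigma$ ranges over permutations, and $\operatorname{Sym}$ averages over the orderings of the labels. Each nonconstant summand has mean zero in each of its variables, so different pairs $(I,I')$ are orthogonal under $P_0^{\otimes K}$. Hence
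$$\|L_P-L_Q\|_2^2=\sum_{j=1}^K\big\|\operatorname{Sym}(\varphi_P^{\otimes j}-\varphi_Q^{\otimes j})\big\|_2^2. \tag{4}$$

The kernels $\varphi_P$ and $\varphi_Q$ define operators from the $d$-dimensional space of centered functions of $y$ into $L^2(P_X)$. Their norms are the maximal correlations, which are at most $1-\tau^2$. Their difference has norm $O(\varepsilon)$.

By telescoping, the difference of their $j$-th tensor powers has operator norm $O(j(1-\tau^2)^{j-1}\varepsilon)$. The $j$-th term of (4) is the squared Hilbert–Schmidt norm of this difference on symmetric tensors, a space of dimension at most $(j+1)^{d-1}$. The resulting series converges, so (4) is $O(\varepsilon^2)$ uniformly in $K$. The $L^1$ norm is at most the $L^2$ norm. ∎

For a function $j$ on $\mathcal X$, write $\mathbb Gj=K^{-1/2}\sum_i(j(X_i)-\mathbb Ej)$. A prime refers to a second, independent bag. Identify $S$ with its first $d$ coordinates, and define
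$$T=\frac{S-K\bar p}{\sqrt K},\qquad\Sigma(z)=\operatorname{diag}(z)-zz^\top,\qquad\Psi=|\mathbb Gp|^2+|\mathbb Gq|^2+|\mathbb G\Sigma(p)|^2 .$$
Matrices carry the Frobenius norm. Unmarked expectations and probabilities refer to unfiltered bags.

For centered real functions $j,j_1$, expanding the sums gives $\mathbb E[(\mathbb Gj)^2(\mathbb Gj_1)^2]\le3\|j\|^2\|j_1\|_\infty^2$. Consequently $\mathbb E[(\mathbb Gj-\mathbb G'j)^2(\Psi+\Psi')]\lesssim\|j\|^2$, while $\mathbb E(\mathbb Gj-\mathbb G'j)^2=2\|j\|^2$.

By Markov's inequality, we can thus fix $M=M(C,\gamma)$ with three properties: $\Pr(\Psi>M)\le\gamma/2$, $\Pr(|T|^2>M)\le\gamma/2$, and, for every centered real $j$,
$$\mathbb E\big[(\mathbb Gj-\mathbb G'j)^2\,\mathbf 1\{\Psi\le M,\ \Psi'\le M\}\big]\ge\|j\|^2. \tag{5}$$
Call $X$ *typical* if $\Psi\le M$, and call $S$ *typical* if $|T|^2\le M$.

Finally, let $q_t=p+t\Delta$ and $\bar\Sigma_t=\mathbb E\Sigma(q_t)$ for $t\in[0,1]$. All matrices $\Sigma(q_t(x))$ lie between $\tau^6I$ and $I$. Define the bounded, centered function
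$$k=\bar\Sigma_1^{-1}(q-\bar p)-\bar\Sigma_0^{-1}(p-\bar p).$$

**Lemma B.3.** $\|k\|\ge\varepsilon$.

*Proof.* We have $\bar\Sigma_t=\Sigma(\bar p)-\mathbb E(q_t-\bar p)(q_t-\bar p)^\top$. The function $F(t)=-\frac12\log\det\bar\Sigma_t$ therefore satisfies
$$F'(t)=\mathbb E\big[\Delta^\top\bar\Sigma_t^{-1}(q_t-\bar p)\big],\qquad F''(t)=\tfrac12\operatorname{tr}\big((\bar\Sigma_t^{-1}\partial_t\bar\Sigma_t)^2\big)+\mathbb E\big[\Delta^\top\bar\Sigma_t^{-1}\Delta\big]\ge\varepsilon^2.$$
Hence $\varepsilon\|k\|\ge\mathbb E[\Delta\cdot k]=F'(1)-F'(0)\ge\varepsilon^2$. ∎

The next lemma is a local limit theorem whose error is proportional to $\varepsilon$. This proportionality is needed for consistency at a fixed $K$.

**Lemma B.4.** *Let $K$ exceed a constant depending only on $(C,\tau,\gamma)$. Then $Z_p\lesssim K^{-d/2}$ everywhere. For typical $X$ and $S$, we have $Z_p\asymp Z_q\asymp K^{-d/2}$ and*
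$$\log\frac{Z_q(X,S)}{Z_p(X,S)}=F_1(X)+F_2(S)+T\cdot\mathbb Gk+O\big(K^{-1/2}\,\Xi(X)\big)$$
*for some functions $F_1,F_2,\Xi$ with $\mathbb E\,\Xi^2\lesssim\varepsilon^2$.*

*Proof.* Take
$$\Xi=\varepsilon+|\mathbb G\Delta|+\frac1K\sum_i|\Delta(X_i)|+\big|\mathbb G(\Sigma(q)-\Sigma(p))\big|,$$
which has the stated second moment. Put $m_t=\mathbb Gq_t$ and $V_t=K^{-1}\sum_i\Sigma(q_t(X_i))$.

Encode a label by the first $d$ coordinates of its indicator vector. Let $\chi(\theta;z)$ be the characteristic function of this vector minus its mean $z$, and let $\zeta(\theta;z)=e^{-\theta^\top\Sigma(z)\theta/2}$. Both functions are smooth, and they agree to second order at $\theta=0$ for every $z$. For $\theta\in[-\pi,\pi]^d$ and class probabilities at least $\tau^3$,
$$|\chi-\zeta|+|\nabla_z(\chi-\zeta)|\lesssim|\theta|^3,\qquad|\nabla_z\zeta|\lesssim|\theta|^2,\qquad|\chi|,|\zeta|\le e^{-c|\theta|^2}.$$
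The last bound uses $|\chi|^2\le1-2\tau^6\sum_{y\le d}(1-\cos\theta_y)$.

Let $\chi_i,\zeta_i$ denote the values at $\theta=\xi/\sqrt K$ and $z=q_t(X_i)$. Fourier inversion gives
$$z_t:=K^{d/2}Z_{q_t}(X,S)=(2\pi)^{-d}\int_{\sqrt K[-\pi,\pi]^d}e^{-\mathrm i\xi\cdot(T-m_t)}\prod_i\chi_i\,d\xi .$$
Replacing $\chi_i$ by $\zeta_i$ and integrating over $\mathbb R^d$ gives $n_t$, the $N(m_t,V_t)$ density at $T$. For $K\ge4$, telescoping the products yields
$$\Big|\prod_i\chi_i-\prod_i\zeta_i\Big|\lesssim K^{-1/2}|\xi|^3e^{-c|\xi|^2/2},$$
$$\Big|\partial_t\Big(\prod_i\chi_i-\prod_i\zeta_i\Big)\Big|\lesssim K^{-3/2}\sum_i|\Delta(X_i)|\,\big(|\xi|^3+|\xi|^5\big)e^{-c|\xi|^2/2}.$$
Differentiating the phase contributes a factor of at most $|\xi||\mathbb G\Delta|$. Outside the cube, the Gaussian integral is $O(e^{-c'K})$, and its derivative is $O(e^{-c'K}\Xi)$. Hence, for all $X$ and $S$,
$$|z_t-n_t|\lesssim K^{-1/2},\qquad|\partial_tz_t-\partial_tn_t|\lesssim K^{-1/2}\Xi .$$

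We have $n_t\lesssim1$ everywhere. For typical $X$ and $S$, we also have $n_t\gtrsim1$ and $|\partial_tn_t|\lesssim\Xi$. For large $K$, this proves the bounds on $Z_p$ and $Z_q$. It also gives $|\partial_t\log z_t-\partial_t\log n_t|\lesssim K^{-1/2}\Xi$, and so
$$\log(Z_q/Z_p)=G(m_1,V_1)-G(m_0,V_0)+O(K^{-1/2}\Xi),$$
where $G(m,V)$ is the logarithm of the $N(m,V)$ density at $T$.

It remains to replace $V_t$ by $\bar\Sigma_t$. The function $G$ has bounded first and second derivatives on the set where $|m|^2\le M$ and $\tau^6I\preceq V\preceq I$. We have
$$G(m_t,V_t)-G(m_t,\bar\Sigma_t)=K^{-1/2}\big\langle B_t,\mathbb G\Sigma(q_t)\big\rangle,$$
where $B_t$ is the average of $\nabla_VG$ along the segment from $\bar\Sigma_t$ to $V_t$. Here $|B_t|\lesssim1$, $|B_1-B_0|\lesssim\Xi$, and $|\mathbb G\Sigma(p)|\lesssim1$. The right side therefore changes by $O(K^{-1/2}\Xi)$ between $t=0$ and $t=1$.

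Finally, the only term of $G(m_1,\bar\Sigma_1)-G(m_0,\bar\Sigma_0)$ that depends on both $X$ and $S$ is $T\cdot\mathbb Gk$. ∎

For a pair of kept bags, define
$$\Lambda_{r'}=\frac{J_{r'}/(1+J_{r'})}{J_r/(1+J_r)},\qquad H^2=\mathbb E_{\mathbb P\otimes\mathbb P}\big(1-\sqrt{\Lambda_{r'}}\big)^2 .$$
Set $\iota=0$ under the additional conditions of Theorem 3.4, and $\iota=1$ otherwise.

**Lemma B.5.** *For a suitable $K_0$, we have $\varepsilon^2\lesssim H^2+\iota/K$ for every $K$.*

*Proof.* Equivalent scores have the same $J$. Put $D=\log J_q-\log J_p$. Wherever $J_p\asymp J_q\asymp1$, we have $(1-\sqrt{\Lambda_{r'}})^2\gtrsim D^2$. Also, a kept pair $(X,S)$ has density at least $a(X)b(S)Z_p(X,S)$ with respect to $P_X^{\otimes K}$ times counting measure.

*Large bags.* Suppose that $K\ge K_0$. When $X,X',S,S'$ are all typical, Lemma B.4 gives $J_p\asymp J_q\asymp1$ and
$$D=(T-T')\cdot(\mathbb Gk-\mathbb G'k)+O\big(K^{-1/2}(\Xi+\Xi')\big).$$
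Let $\tilde a=a\,\mathbf 1\{X\text{ typical}\}$ and $w(S)=K^{-d/2}b(S)\mathbf 1\{S\text{ typical}\}$. Counting lattice points shows that $\sum_Sw(S)\lesssim1$. Thus
$$H^2\ge c\sum_{S,S'}w(S)w(S')\,\mathbb E\Big[\tilde a\tilde a'\big((T-T')\cdot(\mathbb Gk-\mathbb G'k)\big)^2\Big]-\frac{c'\varepsilon^2}{K}. \tag{6}$$

We first show that the feature filter leaves enough variation. Fix typical $S,S'$, and let $j=(T-T')\cdot k$, so that $\|j\|_\infty\lesssim1$. We claim that
$$\mathbb E\big[\tilde a\tilde a'(\mathbb Gj-\mathbb G'j)^2\big]\ge c\|j\|^2-c'\iota/K. \tag{7}$$
If $a\ge\gamma$, this follows from (5).

Otherwise $\iota=1$, and (7) is trivial unless $\sqrt K\|j\|$ exceeds a large constant. The Berry–Esseen theorem bounds the Kolmogorov distance between $\mathbb Gj/\|j\|$ and $N(0,1)$ by $\|j\|_\infty/(\sqrt K\|j\|)$. Hence $\Pr(|\mathbb Gj-s|\le\gamma\|j\|/8)\le\gamma/4$ for all real $s$. Since $\mathbb Ea\ge\mathbb E[ab]\ge\gamma$, we have $\mathbb E\tilde a\ge\gamma/2$. It follows that
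$$\mathbb E\big[\tilde a(\mathbb Gj-s)^2\big]\ge\frac\gamma4\Big(\frac{\gamma\|j\|}{8}\Big)^2.$$
Setting $s=\mathbb G'j$ and integrating against $\tilde a'$ proves (7).

We next show that the count filter leaves enough variation. We have $\mathbb E[b\,\mathbf 1\{S\text{ typical}\}]\ge\gamma/2$, and each count vector has probability $O(K^{-d/2})$ by Lemma B.4. Hence $\sum_Sw(S)\gtrsim1$.

For a unit vector $e$, the slab $|e\cdot T-s|\le t$ has $w$-mass $O(t+K^{-1/2})$. To see this, fix all coordinates except one for which $|e_y|\ge d^{-1/2}$, and count lattice points. For a small constant $t$ and large $K_0$, every such slab has at most half of the total mass. Consequently, for all $e\in\mathbb R^d$,
$$\sum_{S,S'}w(S)w(S')\big(e\cdot(T-T')\big)^2\gtrsim|e|^2 .$$

Apply this with $e=k(x)$ and integrate over $x$. Together with (6), (7) and Lemma B.3, this gives
$$H^2\ge c\,\varepsilon^2-c'(\varepsilon^2+\iota)/K .$$
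Increasing $K_0$ absorbs the term $c'\varepsilon^2/K$.

*Small bags.* Suppose that $K<K_0$. If $\iota=1$, the claim follows from $\varepsilon^2\le2$. Otherwise $a,b\ge\gamma$, and all values of $Z_p$ and $Z_q$ lie in $[\tau^{3K_0},1]$. For $y\le d$, put
$$j_y(x)=\log\frac{Q(y\mid x)}{P(y\mid x)}-\log\frac{Q(C\mid x)}{P(C\mid x)}.$$
If all labels of the first bag are $y$ and all labels of the second are $C$, then $D=\sum_i(j_y(X_i)-j_y(X_i'))$. Restricting $H^2$ to this event gives $\operatorname{Var}j_y\lesssim H^2$.

Now $(s-t)\log(s/t)\ge(s-t)^2$ for $s,t\in(0,1]$, and $\mathbb E\Delta=0$. Therefore
$$\varepsilon^2\le\mathbb E\sum_{y=1}^C\big(Q(y\mid x)-P(y\mid x)\big)\log\frac{Q(y\mid x)}{P(y\mid x)}=\sum_{y\le d}\operatorname{Cov}(\Delta_y,j_y)\lesssim\varepsilon H.\qquad∎$$

**Proof of Theorem 3.4.** Condition on $X$, $X'$ and the unordered pair $\{S,S'\}$. If $S\ne S'$, then $\Lambda_{r'}$ is a likelihood ratio on the two possible assignments, with the true conditional law in the denominator. If $S=S'$, it equals one. Thus $\Lambda_{r'}$ has mean one.

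The product of $\Lambda_{\hat r}$ over the sample is at least one. If $\mathcal G$ only approximates $\log r$ within $1/(nK)$, then $\log J$ changes by at most $4/n$, and the product is at least $e^{-4}$.

By Lemma B.1, with probability at least $1-\delta$, the score $\hat r$ has $H\le\sqrt2\kappa_n$. Since $\mathbb P\le P^{\otimes K}/\gamma$, Lemmas A.4, B.2 and B.5 give
$$\mathcal E(\hat r)\lesssim\varepsilon\lesssim\kappa_n+\iota K^{-1/2}.\qquad∎$$

## C. Proof of Theorem 3.5

Each ratio $g_{r',\beta'}/g_{r,\beta}$ has mean one under $\mathbb P$. For $\Lambda=g_{\hat r,\hat\beta}/g_{r,\beta}$, the product over the sample is at least one. Under the approximation in Section 3.4, it is at least $e^{-4}$. By Lemma B.1, with probability at least $1-\delta$,
$$\mathbb E_{\mathbb P}(1-\sqrt\Lambda)^2\le2\kappa_n^2 .$$

For each $\omega$, let $Q_\omega$ be the law matched to $P_\omega$ with score $\hat r$. Passing to an equivalent score multiplies $Z$ by a function of $X$ and a function of $S$. Hence
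$$\Lambda=u_\omega(X)\,v_\omega(S)\,\frac{dQ_\omega^{(K)}}{dP_\omega^{(K)}}$$
for some positive $u_\omega$ and $v_\omega$. It follows that
$$\eta_\omega^2:=\mathbb E_{P_\omega^{(K)}}(1-\sqrt\Lambda)^2=h\big(P_\omega^{(K)},\,u_\omega v_\omega Q_\omega^{(K)}\big)^2 .$$

The inequality $\gamma\mathbb M\le\mathbb P$ gives $\int\eta_\omega^2\,dM\le2\kappa_n^2/\gamma$. The inequality $\mathbb P\le\mathbb M/\gamma$ and Theorem 3.3 then give
$$\mathcal E(\hat r)\le\frac{450}{\tau\gamma}\int\eta_\omega\,dM\le\frac{450\sqrt2}{\tau\gamma^{3/2}}\,\kappa_n\le\frac{640}{\tau\gamma^{3/2}}\,\kappa_n.\qquad∎$$

## D. Proof of Theorem 4.1

Let $L_\rho$ be the density of $P_\rho^{(K)}$ with respect to the law with $\rho=0$. Identity (4) gives
$$\|L_\rho-L_{\rho'}\|_2^2=\sum_{j=1}^K\big(\rho^j-(\rho')^j\big)^2. \tag{8}$$

**Part 1.** Let an instance be $(i,x)$, uniform on $\{1,\dots,m\}\times\{\pm1\}$. For $z\in\{\pm1\}^m$, let the posterior be $(1+\rho z_ixy)/2$, with $\rho=\frac14\sqrt{m/n}$.

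Apply (8) to the sign $z_ix$. One bag has $\chi^2$ divergence, and hence Kullback–Leibler divergence, at most $\rho^2/(1-\rho^2)$ from the law with independent labels. For uniform $z$, the mutual information between $z$ and the data is therefore at most $m/15$.

A classifier $f$ gives the guess $xf(i,x)$ for $z_i$, with $x$ uniform. If the average error probability of these guesses is $e$, the expected excess risk is $\rho e$. Let $H_2$ denote binary entropy in nats. Fano's inequality, the independence of the $z_i$ and concavity give $\log2-H_2(e)\le1/15$. This forces $e\ge1/4$, so the expected excess risk is at least $\rho/4$.

**Part 2.** For $\rho=\pm1/2$, draw a bag from $P_\rho$ and keep it with probability $\min\{1,L_{-\rho}/L_\rho\}$. In both problems, the observed density is proportional to $\min\{L_{1/2},L_{-1/2}\}$. By (8), the acceptance probability is at least $1-\frac12\sqrt{16/15}>0.48$.

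Before selection, the average of $X_iY_i$ has mean $\rho$ and variance $3/(4K)$. Selection therefore moves its mean by at most $\sqrt{0.75/(0.48K)}\le1/4$.

By sign symmetry, a member of a kept bag has law $P_{\bar\rho}$, with $\bar\rho\ge1/4$ in one problem and $\bar\rho\le-1/4$ in the other. The two excess risks of any classifier sum to at least $1/4$, and the data have the same law in both problems.

**Part 3.** Let an instance be $(i,x)$, uniform on $\{1,\dots,N\}\times\{\pm1\}$ with $N$ even, and fix $f(i,x)=x$. In the first problem, there is no selection and the posterior is $(1+xy/4)/2$. Then $R(f)=3/8$, and $(x_1,x_2,S)$ has density $L_{1/4}$.

In the second problem, choose a balanced $z\in\{\pm1\}^N$ uniformly at random. Let the posterior be $(1+z_iy/2)/2$, and set
$$a(X)=\tfrac49\,L_{1/2}\big((x_1,x_2),(z_{i_1},z_{i_2})\big)\in[1/9,1].$$
The function $L_{1/2}$ is affine in each of its last two arguments, and $\mathbb E[z_i\mid y]=y/2$ before selection. After selection, $(x_1,x_2,y_1,y_2)$ therefore has density $L_{1/4}$ with respect to the uniform law. Thus $(x_1,x_2,S)$ has the same law as in the first problem. However, $\mathbb E[x_1y_1]=\mathbb E[x_2y_2]=1/8$, so $R(f)=7/16$.

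Fix $n$ and let $N\to\infty$. With probability tending to one, the $2n$ indices are distinct. Given this event and all the $x$'s and labels, symmetry over $z$ makes the indices a uniformly random tuple of distinct values. The same holds in the first problem.

Hence the total variation distance between the two data laws tends to zero, while the risks differ by $1/16$. The supremum of the expected absolute error over these problems is therefore at least $1/32$. ∎
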